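# When Can Black-Box Rare-Event Simulation Be Certified? A Characterization for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) can estimate very small failure probabilities, but on a black-box system it may miss part of the failure set without warning. For orthogonally monotone failure sets and light-tailed inputs, Arief et al. (2021) prevent this with a relaxed efficiency certificate, which excludes under-estimation but does not limit over-estimation. We determine exactly when a full, two-sided certificate is possible. For an arbitrary input distribution on $\mathbb R^d$ with joint survival function $\bar F$, it is possible if and only if $P(\bar F(X)\le t)\le t\cdot\mathrm{polylog}(1/t)$. One explicit unbiased IS then certifies all monotone sets at once, without learning any of them. Otherwise no algorithm with a polylogarithmic number of simulator calls can guarantee even a polylogarithmic approximation factor. We also show that learning can reduce the number of calls by at most a power of order $\log d$, up to logarithmic factors, and that this order is attained.

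## 1. Introduction

The probability of a catastrophic failure is hard to estimate by simulation because almost no run exhibits the failure. IS removes this difficulty when the analyst knows where the failures lie. For a black-box system that knowledge must be bought with simulator calls, and a sampler that overlooks one failure region can return an estimate that is both stable and far too small.

This paper asks for which input distributions a rigorous and efficient black-box estimate exists. We answer the question for *orthogonally monotone* failure sets, in which every input more extreme than a failing input also fails.

### 1.1. Motivation

The closest earlier work is the Deep-PrAE framework of Arief et al. (2021), designed for the safety testing of intelligent physical systems. It learns an outer approximation of a monotone failure set and applies dominating-point IS to that approximation. Its main guarantee (their Theorem 3) is a *relaxed efficiency certificate*: with a polylogarithmic budget, the estimate is unlikely to fall below $(1-\epsilon)\mu$, where $\mu$ is the failure probability. The theorem assumes a light-tailed input and regularity of the learned set.

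This guarantee does not say that the estimate is near $\mu$. Their separate analysis of conservativeness bounds a false positive rate, but not relative to $\mu$. A tester may therefore be unable to show that a safe system is safe. It was also left open whether this loss comes from the method or from the problem.

### 1.2. Overview of our Results

We make no assumption on the input distribution. It may be heavy-tailed, dependent, discrete or singular. Our results have three parts.

1. **A two-sided sampler.** Reweighting the input by a function of its joint survival function gives an unbiased estimator with a valid stopping rule. The same samples give the relaxed guarantee for every distribution and every budget (Theorem 1).
2. **A converse for all algorithms.** If any procedure bounds monotone probabilities cheaply and with moderate conservativeness, then our sampler is cheap too (Theorem 2). This yields our main result, a necessary and sufficient condition for certification (Theorem 3).
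3. **The value of learning.** The converse loses a power of order $\log d$, and this loss is unavoidable (Theorem 4).

Section 2 gives the model and reviews existing methods. Section 3 presents the results, Section 4 applies them to specific distributions, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Statistical Guarantees in Black-Box Rare-Event Simulation

### 2.1. Efficiency and Conservativeness

Let $X$ have a known Borel distribution $P$ on $\mathbb R^d$. Vector inequalities are coordinatewise. A Borel set $\mathcal S$ is *monotone* if $x\in\mathcal S$ and $x'\ge x$ imply $x'\in\mathcal S$. The target is $\mu=P(\mathcal S)>0$.

A *procedure* learns about $\mathcal S$ only through *calls*, each of which reveals $\mathbb 1(x\in\mathcal S)$ at a chosen $x\in\mathbb R^d$. It may be randomized and adaptive, and only calls are charged. A function of $v\in(0,1]$ is *polylogarithmic* if it is at most $C\log^b(e/v)$ for some constants $C,b$, which may depend on $P$.

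In the terminology of Arief et al., an estimator has an *efficiency certificate* if, for given $0<\epsilon,\delta<1$, it achieves $\Pr(|\hat\mu-\mu|>\epsilon\mu)\le\delta$ with a budget polylogarithmic in $\mu$. The *relaxed* certificate asks only for $\Pr(\hat\mu<(1-\epsilon)\mu)\le\delta$. The constant estimate $1$ meets the latter requirement, so we track conservativeness explicitly.

**Definition 1 (Bound with controlled conservativeness).** Let $n\ge1$ be an integer, $\Gamma\ge1$ and $u\in(0,1]$. An *$(n,\Gamma)$-procedure at level $u$* has the following property. For every monotone $\mathcal S$ with $\mu\ge u$, with probability at least $3/4$, it stops within $n$ calls and outputs a number in $[\mu/2,\Gamma\mu]$.

Such a procedure may depend on $P$ and $u$ in any way.

### 2.2. Existing Black-Box Guarantees

Monotonicity was exploited earlier by Bousquet (2012), who derives deterministic bounds and a central limit theorem for a fixed event with independent inputs. Bernard et al. (2021) obtain optimal additive error rates for Lipschitz systems. Deo and Murthy (2021) prove logarithmic efficiency for asymptotically homogeneous losses, under regularity conditions on the input tails.

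A second line of work studies given proposals or given events. Chatterjee and Diaconis (2018) and Beh et al. (2026) characterize the sample size that a given proposal needs. Beh and Morio (2026) find minimax proposals for a finite list of known events. To our knowledge, no earlier result characterizes the input distributions for which some black-box procedure can be certified.

## 3. Certification for Arbitrary Input Distributions

### 3.1. The Sampler and its Guarantees

Let
$$\bar F(x)=P(X\ge x),\qquad K(t)=P(\bar F(X)\le t).$$
The function $\bar F$ is nonincreasing and upper semicontinuous, hence Borel. The function $K$ is the survival version of the Kendall distribution function (Genest and Rivest 1993). A monotone set contains the upper orthant of each of its points, so
$$\bar F(x)\le\mu\quad\text{for all }x\in\mathcal S.\tag{1}$$

We therefore favor points where $\bar F$ is small. Put $H(v)=1+\int_v^1K(t)t^{-2}dt$ for $0<v\le1$, and $H(v)=1$ for $v\ge1$. Define
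$$g(v)=\int_v^\infty\frac{dt}{t^2H(t)(1+\log H(t))^2},\qquad c_0=E\,g(\bar F(X)),\qquad\Lambda(v)=\frac{c_0}{v\,g(v)}.$$

**Lemma 1 (Properties of the weights).** We have $1\le c_0\le2$. On $(0,\infty)$, $\Lambda(v)$ is nonincreasing, $v\Lambda(v)$ is nondecreasing, and $\Lambda(v)\le2H(v)(1+\log H(v))^2$.

> **Algorithm 1: Survival-weighted IS.**
>
> **Input:** the black box, $P$, and $0<\epsilon,\delta<1$. Set $n_0=9\epsilon^{-2}\log(2/\delta)$.
>
> 1. Draw $X_1,X_2,\dots$ independently from $\tilde P(dx)=c_0^{-1}g(\bar F(x))P(dx)$.
> 2. Compute $Z_i=\mathbb 1(X_i\in\mathcal S)\,c_0/g(\bar F(X_i))$ and $\hat\mu_n=n^{-1}\sum_{i\le n}Z_i$.
> 3. Stop at $\tau=\min\{n:\hat\mu_n>0,\ n\ge n_0\Lambda(\hat\mu_n)\}$ and output $\hat\mu_\tau$.
>
> With a fixed budget $n$, output instead $U_n=\min\{1,\max(\hat\mu_n,v_n)\}$, where $v_n=\inf\{v>0:n_0\Lambda(v)\le n\}$ and $\inf\emptyset=\infty$.

**Theorem 1 (Finite-sample guarantees).** For every $P$ and every monotone $\mathcal S$ with $\mu>0$, we have $\tilde EZ_i=\mu$ and $\tilde EZ_i^2\le\Lambda(\mu)\mu^2$. With probability at least $1-\delta$, all of the following hold:

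- (a) $U_n\ge(1-\epsilon)\mu$ for every $n\ge1$.
- (b) Both $\hat\mu_n$ and $U_n$ are within $\epsilon\mu$ of $\mu$ for every $n\ge n_0\Lambda(\mu)$.
- (c) $\tau\le\lceil3n_0\Lambda(\mu)\rceil$ and $|\hat\mu_\tau-\mu|\le\epsilon\mu$.

Part (a) is the relaxed certificate, with no distributional assumption. By part (c), the stopped estimate is accurate for every $P$. The distribution affects only the length of the run.

### 3.2. A Necessary and Sufficient Condition

When $K(t)/t$ is large, Algorithm 1 is slow, and one might hope that a learning stage would repair this. Our central estimate limits what any such stage can do.

**Theorem 2 (Converse for all procedures).** Suppose an $(n,\Gamma)$-procedure at level $u$ exists, and let
$$R=2^{20d}\,(\Gamma n^3)^{\lfloor\log_2d\rfloor}.$$
Then $K(t)\le Rt$ for all $t\in[u,1]$. Consequently $H(u)\le R\log(e/u)$.

The proof cuts the region $\{\bar F\le t\}$ into cells and tries to hide one cell in the failure set. Monotonicity forces the points above that cell to fail too, which could reveal it. Points aligned with the cell in more than half of the coordinates are hard to guess. The remaining points lie in copies of the same problem in half the dimension, so an induction bounds their mass.

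**Theorem 3 (Characterization of certifiability).** For every Borel distribution $P$ on $\mathbb R^d$, the following are equivalent.

1. There are constants $C,b$ such that
$$K(t)\le C\,t\log^b(e/t)\quad\text{for all }0<t\le1.\tag{K}$$
2. $\Lambda$ is polylogarithmic. In particular, Algorithm 1 has the full efficiency certificate for all monotone sets, with constants that do not depend on the set.
3. For every $u\in(0,1]$ there is an $(n(u),\Gamma(u))$-procedure at level $u$, where $n(u)$ and $\Gamma(u)$ are polylogarithmic.

The equivalence also holds with every polylogarithmic bound in a variable $v$ replaced by $v^{-o(1)}$ as $v\to0$.

Thus, whenever Deep-PrAE or any other method gives relaxed certificates of polylogarithmic conservativeness over all monotone sets, an unbiased estimator with the full certificate exists as well.

### 3.3. The Value of Learning

Call a procedure *non-adaptive* if it chooses its $n$ points before seeing any label. Algorithm 1, cut off after $n$ calls, is non-adaptive. Suppose an adaptive $(n,3/2)$-procedure at level $u$ exists. For fixed $d$, Theorems 1 and 2 then give a non-adaptive one with $n^{3\log_2d}$ calls, up to logarithmic factors in $n$ and $1/u$. The order of this exponent is correct.

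**Theorem 4 (Sharpness of the exponent).** Let $\ell\ge1$ and $k\ge4$ be integers and $d\ge2^{\ell+1}$. There are a finitely supported $P$ on $\mathbb R^d$ and a level $u$, with $\log(1/u)=O_\ell(\log k)$, such that:

- (a) some $(n,3/2)$-procedure at level $u$ has $n=O_\ell(k^4)$;
- (b) every non-adaptive $(n,3/2)$-procedure at level $u$ has $n\ge3^{-\ell}k^{\ell+2}$;
- (c) $K(t)/t\ge3^{-\ell}k^{\ell+2}$ for some $t\in[u,1]$.

Take $\ell=\lfloor\log_2d\rfloor-1$ and let $k\to\infty$. For $d\ge4$, the best exponent of $n$ lies between $\frac14\log_2d$ and $3\log_2d$, both in Theorem 2 and in the comparison above.

### 3.4. Beyond Orthogonal Monotonicity

Call a Borel set *orthant-covered* if each of its points is the apex of a closed axis-parallel orthant contained in the set. The orientation may be unknown and may vary from point to point. This class contains monotone sets of unknown orientation, finite unions of such sets, and complements of Borel convex sets.

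**Corollary 1 (Unknown and varying orientations).** Replace "monotone" by "orthant-covered", and replace $\bar F(x)$ in Section 3.1 by the smallest probability of the $2^d$ orthants at $x$. Then Theorem 1 remains true. Theorem 3 remains true if its first statement requires (K) for each of the $2^d$ vectors $(\pm X_1,\dots,\pm X_d)$.

We end this section by recording the ideas we borrow. Algorithm 1 is a form of the sensitivity sampling of Langberg and Schulman (2010), since $1/\bar F(x)$ bounds $\mathbb 1(x\in\mathcal S)/P(\mathcal S)$. It is also related to the heavy-tailed proposals of Asmussen et al. (2000) and to hazard rate twisting (Juneja and Shahabuddin 2002). The stopping rule follows the idea of Dagum et al. (2000). The main new contribution is Theorem 2, together with its sharpness. Its proof uses the hiding technique familiar from Stockmeyer (1985) and the nested cuts of a $k$-d tree (Bentley 1975). The procedure in Theorem 4 adapts the estimators of Knuth (1975) and Pitt (1987), with a low-degree argument in the spirit of Eden et al. (2019).

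## 4. Examples

### 4.1. Example 1: Light-Tailed Inputs

**Proposition 1 (Orthant estimates suffice).** Suppose $\lambda(s)=\log Ee^{s^TX}$ is finite near $0$. Suppose there are $C,b$ such that, for $P$-almost every $x$, some $s\ge0$ with $J:=s^Tx-\lambda(s)\ge0$ satisfies
$$\|s\|\le C(1+J)^b,\qquad\bar F(x)\ge\frac{e^{-J}}{C(1+J)^b}.$$
Then (K) holds.

These are the tilt bound and the probability bound that Arief et al. obtain from their Assumption 2, with the rate $J$ as rarity parameter. They need them for the learned set and obtain a one-sided certificate. We need them uniformly over orthants, which can be checked from $P$ alone, and obtain a two-sided certificate for all monotone sets.

### 4.2. Example 2: Dependent and Heavy-Tailed Inputs

**Proposition 2 (Certifiable distributions).** Condition (K) holds if

- (a) the coordinates of $X$ are independent, with arbitrary marginals; or
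- (b) $X=m+\sqrt W\,Y$, where $Y\sim N(0,\Sigma)$, $\Sigma$ is positive definite, and $W>0$ is arbitrary and independent of $Y$.

It is preserved by finite mixtures and by nondecreasing Borel maps $\mathbb R^d\to\mathbb R^{d'}$.

This covers all four families in the appendix of Arief et al.: Gamma, Gaussian, Gaussian mixture and Laplace. It also covers Student distributions, and nondegenerate Gaussian and Student copulas with arbitrary marginals.

### 4.3. Example 3: An Input That Cannot Be Certified

Let $P$ be uniform on $\{x\ge0:\sum_ix_i\le1\}$, with $d\ge2$. It is log-concave and satisfies the light-tail Assumption 1 of Arief et al. On the simplex, $\bar F(x)=(1-\sum_ix_i)^d$, so
$$K(t)=1-(1-t^{1/d})^d\ge t^{1/d}.$$
By Theorem 2, every $(n,\Gamma)$-procedure at level $u$ has $\Gamma n^3$ growing at least as a positive power of $1/u$. Light tails alone therefore do not allow informative bounds at polylogarithmic cost.

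## 5. Discussion and Future Work

Certifiability of monotone black-box systems is decided by one univariate function of the input distribution. This characterization concerns guarantees over all monotone sets. When (K) fails, a smaller family of sets may still be tractable.

We count simulator calls and report no numerical experiments. Evaluating $\bar F$ and sampling from $\tilde P$ need no calls, but may be computationally expensive. For independent continuous marginals, $\tilde P$ only reweights the sum of the exponential variables $-\log P(X_i'\ge X_i\mid X_i)$, where $X'$ is an independent copy of $X$. In general, Theorem 1 allows any nonnegative Borel lower bound on $\bar F$ in its place.

The constants and the powers of logarithms grow with $d$, and we have not optimized them. The leading constant of the exponent in Section 3.3 remains open.

# Appendix

## A. Proofs for the Sampler

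**Proof of Lemma 1.** Let $\phi=1/(H(1+\log H)^2)$. It is positive, nondecreasing, and equal to $1$ on $[1,\infty)$, where also $K=1$. By Tonelli's theorem and the substitution $h=H(t)$,
$$c_0=\int_0^\infty\frac{K(t)\phi(t)}{t^2}dt=1+\int_1^{H(0+)}\frac{dh}{h(1+\log h)^2}\in[1,2].$$
Since $g$ is decreasing, $v\Lambda(v)=c_0/g(v)$ is increasing. Finally, $vg(v)=\int_1^\infty\phi(vr)r^{-2}dr$ is nondecreasing and at least $\phi(v)$. This gives the other two claims. ∎

**Proof of Theorem 1.** The weight $g(\bar F(X))$ is positive and almost surely finite, so $\tilde EZ_i=\mu$. By (1),
$$0\le Z_i\le c_0/g(\mu)=\mu\Lambda(\mu),$$
which gives the second-moment bound.

Let $Y_i=Z_i/(\mu\Lambda(\mu))\in[0,1]$, with mean $p=1/\Lambda(\mu)$, and let $\eta=\epsilon/3$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\tilde Ee^{\pm\eta(Y_i-p)}\le e^{\eta^2p}$. Hence
$$\exp\Big\{\pm\eta\sum_{i\le n}(Y_i-p)-n\eta^2p\Big\}$$
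are nonnegative supermartingales started at $1$. By Ville's maximal inequality, each ever reaches $2/\delta$ with probability at most $\delta/2$. Since $\log(2/\delta)=\eta^2n_0$, with probability at least $1-\delta$,
$$|\hat\mu_n-\mu|\le\eta\mu+\eta\,\frac{n_0\,\mu\Lambda(\mu)}{n}\quad\text{for all }n.\tag{2}$$
We work on this event.

If $n\ge n_0\Lambda(\mu)$, then $|\hat\mu_n-\mu|\le2\eta\mu$ and $v_n\le\mu$. This proves (b). If $n<n_0\Lambda(\mu)$, then $v_n\ge\mu$ because $\Lambda$ is nonincreasing. Together with (b), this proves (a).

For $n\ge3n_0\Lambda(\mu)$ we have $\hat\mu_n\ge\mu/3$, so $\Lambda(\hat\mu_n)\le\Lambda(\mu/3)\le3\Lambda(\mu)$ by Lemma 1. This bounds $\tau$. The two monotonicity properties in Lemma 1 also give
$$\frac{n_0\,\mu\Lambda(\mu)}{\tau}\le\frac{\mu\Lambda(\mu)}{\Lambda(\hat\mu_\tau)}\le\max(\mu,\hat\mu_\tau).$$
By (2), $|\hat\mu_\tau-\mu|\le2\eta\mu+\eta|\hat\mu_\tau-\mu|$. Since $\eta\le1/3$, it follows that $|\hat\mu_\tau-\mu|\le3\eta\mu=\epsilon\mu$. ∎

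## B. Proofs for the Characterization

**Lemma 2 (Hiding).** Suppose an $(n,\Gamma)$-procedure at level $u$ exists. Let $B$ be monotone with $P(B)\ge u$. Let $(T_c)$ be a finite family of monotone sets such that each $x\notin B$ lies in $T_c$ for at most a fraction $1/(4n)$ of the indices $c$. Then $\min_cP(T_c)\le2\Gamma P(B)$.

**Proof.** Choose $c$ uniformly. Run the procedure on $B$ and on $B\cup T_c$ with the same internal randomness, independent of $c$. The first $n$ calls of the run on $B$ do not depend on $c$, so they meet $T_c\setminus B$ with probability at most $1/4$. Each run violates Definition 1 with probability at most $1/4$.

With positive probability none of these three events occurs. The runs then coincide, and their common output is at least $P(T_c)/2$ and at most $\Gamma P(B)$. ∎

**Proof of Theorem 2.** Fix $t\in[u,1]$ and let $A=\{x:\bar F(x)\le t\}$. This is a monotone set with $P(A)=K(t)$. We may assume $P(A)>t$.

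*Step 1: a monotone set $B_0$ with $t\le P(B_0)\le2t$.* Let $X'$ be an independent copy of $X$. By Fubini's theorem, almost every $a\in(0,\infty)^d$ satisfies $\Pr(a^TX=a^TX',\,X\ne X')=0$. Fix such an $a$. Any mass on a hyperplane $\{a^Tx=y\}$ then sits at a single point. Points of $A$ have mass at most $t$, so $P(A\cap\{a^Tx=y\})\le t$ for every $y$.

Let $y^*=\sup\{y:P(A\cap\{a^Tx\ge y\})\ge t\}$, which is finite, and put $B_0=A\cap\{a^Tx\ge y^*\}$. Continuity of measure gives $P(B_0)\ge t$ and $P(A\cap\{a^Tx>y^*\})\le t$. Hence $P(B_0)\le2t$.

*Step 2: sections.* For $I\subset\{1,\dots,d\}$ and $w\in\mathbb R^{I^c}$, write $(x_I,w)$ for the point with these coordinates. Define
$$A(I,w)=\{x:\ x_{I^c}\ge w,\ (x_I,w)\in A\},\qquad M_r=\max\Big\{t,\ \sup_{|I|\le r,\ w}P(A(I,w))\Big\}.$$
Then $M_d\ge K(t)$. If $|I|\le1$, a nonempty $A(I,w)$ is a countable increasing union of upper orthants with apexes in $A$. Each has mass at most $t$, so $M_1=t$. We will prove
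$$M_r\le2^{10r}\,\Gamma n^3\,M_{\lfloor r/2\rfloor}\qquad(2\le r\le d).\tag{3}$$
Put $j=\lfloor r/2\rfloor$ and $k=\lceil(2^{r+3}n)^{1/(j+1)}\rceil$. It suffices to bound $m=P(A(I,w))$ when $j<|I|\le r$ and $m>0$.

*Step 3: nested cuts.* For a nonzero finite measure $\nu$ and a coordinate $i$, quantiles give
$$-\infty=q_0<q_1\le\dots\le q_{k-1}<q_k=\infty$$
such that each closed slab $\{q_{e-1}\le x_i\le q_e\}$ carries at least a fraction $1/k$ of the mass. Start from $P$ restricted to $A(I,w)$ and cut along the first coordinate of $I$. Restrict to each closed slab, cut along the next coordinate of $I$, and continue.

This gives, for each $c\in\{1,\dots,k\}^I$, a box with endpoints $l^c\le h^c$ such that
$$P\big(A(I,w)\cap\{l^c\le x_I\le h^c\}\big)\ge mk^{-r}.\tag{4}$$
Let $c$ be uniform. Given its earlier components, the $k$ possible half-open intervals $[l_i^c,h_i^c)$ for coordinate $i$ are disjoint. Hence, for every $x$ and every $J\subset I$,
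$$\Pr_c\big(l_i^c\le x_i<h_i^c\text{ for all }i\in J\big)\le k^{-|J|}.\tag{5}$$

*Step 4: the hidden sets.* With $\wedge$ denoting the coordinatewise minimum, define
$$T_c=\{x:\ x_{I^c}\ge w,\ x_I\ge l^c,\ (x_I\wedge h^c,w)\in A\},$$
$$J_c(x)=\{i\in I:x_i<h_i^c\},\qquad G_c=\{x\in T_c:|J_c(x)|\le j\}.$$
The set $T_c$ is monotone and contains the set in (4). The set $G_c$ is monotone because $J_c(x)$ shrinks as $x$ increases.

Suppose $x\in G_c$ and $J_c(x)=J$. Then $x_{I\setminus J}\ge h^c_{I\setminus J}$, so these endpoints are finite. Moreover
$$(x_J,h^c_{I\setminus J},w)=(x_I\wedge h^c,w)\in A.$$
Thus $x\in A(J,(h^c_{I\setminus J},w))$. There are at most $2^r$ possible sets $J$, so $P(G_c)\le2^rM_j$.

*Step 5: the base set.* Let
$$B=B_0\cup\{x:\Pr_c(x\in G_c)\ge1/(8n)\}.$$
This set is monotone. By Markov's inequality,
$$u\le P(B)\le2t+8n2^rM_j\le2^{r+4}nM_j.$$
If $x\in T_c\setminus G_c$, then the event in (5) holds for some $J$ of size $j+1$. So every $x\notin B$ satisfies
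$$\Pr_c(x\in T_c)\le\frac1{8n}+2^rk^{-(j+1)}\le\frac1{4n}.$$
Lemma 2 and (4) give $m\le2\Gamma k^rP(B)$. Since $r\le2(j+1)$, we have $k^r\le2^r(2^{r+3}n)^2$. Therefore $m\le2^{4r+11}\Gamma n^3M_j$, which implies (3) because $r\ge2$.

*Step 6: iteration.* Apply (3) with $r=d,\lfloor d/2\rfloor,\dots$ until the index reaches $1$. There are $\lfloor\log_2d\rfloor$ steps, and the values of $r$ sum to at most $2d$. Hence $K(t)\le M_d\le Rt$. Integrating gives $H(u)\le1+R\log(1/u)\le R\log(e/u)$. ∎

**Proof of Theorem 3.** We have $H(v)\le1+\log(1/v)\sup_{v\le t\le1}K(t)/t$, so statement 1 implies statement 2 by Lemma 1.

Given statement 2, run Algorithm 1 with $\epsilon=1/2$ and $\delta=1/4$. By Theorem 1(c) and the monotonicity of $\Lambda$, it is a $(\lceil3n_0\Lambda(u)\rceil,3/2)$-procedure at level $u$. This gives statement 3.

Statement 3 implies statement 1 by Theorem 2 with $t=u$. The same three steps preserve bounds of the form $v^{-o(1)}$. ∎

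**Proof of Corollary 1.** Appendix A uses only that $\bar F$ is Borel, takes values in $[0,1]$ and satisfies (1). The minimum $F_*$ of the $2^d$ orthant probabilities has these properties for orthant-covered sets. Moreover, $P(F_*(X)\le t)$ is at most the sum of the Kendall functions of the $2^d$ reflections. This proves sufficiency. For necessity, apply Theorem 2 to each reflection.

It remains to justify the claim about convex sets. Suppose a convex set meets all $2^d$ orthants at $x$. Take points of the set in two orthants that differ only in the last sign. A convex combination of them has last coordinate $x_d$ and keeps the other signs. Repeating this for each coordinate shows that the set contains $x$. Hence its complement is orthant-covered. ∎

## C. Proofs for the Value of Learning

The next lemma is a standard first-moment construction.

**Lemma 3 (Sparse graphs).** For integers $k\ge4$ and $m\ge2k^2$, there is a simple bipartite graph with $m$ vertices on each side, degrees at most $k$, and at least $km/3$ edges, in which any $s\le m/(2k^2)$ vertices span at most $4s$ edges.

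**Proof.** Take $k$ independent uniform perfect matchings. Two given $s$-sets, one on each side, are joined by at least $4s$ edges, counted with multiplicity, with probability at most $\binom{ks}{4s}(s/m)^{4s}$. A union bound gives
$$\sum_{1\le s\le m/(2k^2)}\Big(\frac{em}s\Big)^{2s}\Big(\frac{eks}{4m}\Big)^{4s}\le\sum_{s\ge1}\Big(\frac{e^6}{1024}\Big)^s<1.$$
So some choice of matchings has no such pair of sets. The case $s=1$ shows that all multiplicities are at most $3$. Merge parallel edges. Any $s$ vertices lie within a pair of $s$-sets, which gives the last claim. ∎

**Proof of Theorem 4.** By padding with constant coordinates, we may take $d=2^{\ell+1}$.

*Construction.* Let $E_0=V_0\subset\mathbb R^2$ consist of $m_0=2k^2$ pairwise incomparable points. Given $V_{j-1}\subset E_{j-1}\subset\mathbb R^{2^j}$, let $V_j\subset V_{j-1}\times V_{j-1}$ be the edge set from Lemma 3, and put $m_j=|V_j|$. Choose $z$ strictly larger in every coordinate than all points of $E_{j-1}$, and set
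$$E_j=(E_{j-1}\times\{z\})\cup(\{z\}\times E_{j-1})\cup V_j.$$
Call $(y,z)$ and $(z,y')$ the *parents* of $(y,y')\in V_j$. The two copies of $E_{j-1}$ keep their own parent relations.

By induction, the points of $V_j$ are pairwise incomparable, and the other points of $E_j$ lying above a given point are exactly its ancestors. The set $E_\ell$ splits into layers $D_0,\dots,D_\ell$, where $D_j$ consists of $2^{\ell-j}$ copies of $V_j$. For $j\ge1$:

- (i) $km_{j-1}/3\le m_j\le km_{j-1}$.
- (ii) Each point of $D_j$ has two parents in $D_{j-1}$, and each point of $D_{j-1}$ has at most $k$ children.
- (iii) A set of $s'\le m_{j-1}/(2k^2)$ points of $D_{j-1}$ contains both parents of at most $4s'$ points.

Give each point of $D_j$ mass $8^ju$, with $u$ chosen to make the total mass $1$. By (i), $\log(1/u)=O_\ell(\log k)$ and $m_\ell\ge2\cdot3^{-\ell}k^{\ell+2}$.

*Parts (b) and (c).* For $x\in D_\ell$, consider the monotone sets $Q_x=\{y:y\ge x\}$ and $Q_x'=Q_x\setminus\{x\}$. We have
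$$u\le P(Q_x')=u\sum_{i=1}^\ell2^i8^{\ell-i}<8^\ell u/3,$$
so $P(Q_x)>4P(Q_x')$. No output is acceptable for both sets.

Run a non-adaptive procedure on both with the same randomness. Both runs succeed with probability at least $1/2$, and then $x$ must be among the $n$ chosen points. Summing over $x$ gives $n\ge m_\ell/2$, which proves (b). For $t=\frac43 8^\ell u$, we have $\bar F\le t$ on $D_\ell$. Thus $K(t)/t\ge3m_\ell/4$, which proves (c).

*Part (a): the procedure.* Let $\mathcal S_j=\mathcal S\cap D_j$ and $s=\sum_j|\mathcal S_j|\ge1$, so that $\mu\ge us$. Let $\deg(y)$ be the number of children of $y$ in $\mathcal S$. It can be found with $k$ calls.

Define samplers that either return a point of $\mathcal S_j$ or fail. Sampler $0$ draws uniformly from $D_0$ and keeps the point if it lies in $\mathcal S$. Sampler $j\ge1$ does the same on $D_j$ with probability $1/2$. Otherwise it runs sampler $j-1$ and moves to a uniformly chosen child in $\mathcal S$ of the returned point, failing if there is none.

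Parents of points of $\mathcal S$ lie in $\mathcal S$. So $x\in\mathcal S_j$ is returned with probability $\pi_j(x)$, where $\pi_0=1/|D_0|$ and
$$\pi_j(x)=\frac1{2|D_j|}+\frac12\sum_{y\text{ parent of }x}\frac{\pi_{j-1}(y)}{\deg(y)}.$$
Let $Y_j=1/\pi_j(x)$ if $x$ is returned, and $Y_j=0$ on failure. Then $EY_j=|\mathcal S_j|$. Generating $Y_j$, including the degrees of all ancestors of $x$, takes $O_\ell(k)$ calls. Let $\bar Y_j$ be the average of $N$ independent copies, and output $\hat\mu=u\sum_j8^j\bar Y_j$.

*Part (a): the analysis.* Fix $\Delta\ge1$ and put $\theta_j=(2\Delta)^{-j}/(2^{\ell+2}k^3s)$. Call $x\in\mathcal S_j$ *bad* if $\pi_j(x)<\theta_j$, and let $b_j$ count the bad points. Since $|D_0|=2^{\ell+1}k^2$, we have $b_0=0$. For $j\ge1$ there are two cases.

- If $s>m_{j-1}/(2k^2)$, then $|D_j|\le2^\ell km_{j-1}<2^{\ell+1}k^3s$. Hence $b_j=0$.
- Otherwise, (iii) applies to every subset of $\mathcal S_{j-1}$. Each parent of a bad point is bad or has degree above $\Delta$. At most $2s/\Delta$ points of $\mathcal S_{j-1}$ have degree above $\Delta$. Hence $b_j\le4(b_{j-1}+2s/\Delta)$.

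It follows that $b_j\le3\cdot4^\ell s/\Delta$ for all $j$.

The part of $Y_j$ coming from bad points has mean $b_j$. The remaining part has second moment at most $s/\theta_\ell$. Therefore
$$E\big|\bar Y_j-|\mathcal S_j|\big|\le2b_j+\sqrt{s/(N\theta_\ell)}.$$
Using $\mu\ge us$, we obtain
$$\frac{E|\hat\mu-\mu|}{\mu}\le(\ell+1)8^\ell\left[\frac{6\cdot4^\ell}{\Delta}+\Big(\frac{2^{\ell+2}(2\Delta)^\ell k^3}{N}\Big)^{1/2}\right].$$
Choose $\Delta$ depending only on $\ell$, and then $N=O_\ell(k^3)$, so that the right side is at most $1/8$. Markov's inequality gives $\Pr(|\hat\mu-\mu|>\mu/2)\le1/4$. The total number of calls is $O_\ell(k^4)$. ∎

## D. Proofs for the Examples

**Proof of Proposition 1.** We use the classical method of mixing exponential tilts. Define
$$\Psi(x)=\int_{\mathbb R^d}e^{\sigma^Tx-\lambda(\sigma)}(1+\|\sigma\|)^{-d-1}d\sigma,$$
with integrand $0$ where $\lambda=\infty$. By Tonelli's theorem, $E\Psi(X)<\infty$. Choose $\rho>0$ and $\lambda_0\ge0$ such that $\lambda\le\lambda_0$ on $V=[-\rho,\rho]^d$.

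Fix $x,s,J$ as in the hypothesis and put $\eta=1/(1+J)$. For $\sigma=(1-\eta)s+\eta v$ with $v\in V$, convexity of $\lambda$ gives
$$\sigma^Tx-\lambda(\sigma)\ge J-1-\lambda_0+\eta v^Tx.$$
By Jensen's inequality, the average of $e^{\eta v^Tx}$ over $V$ is at least $1$. Hence
$$\Psi(x)\ge(2\rho\eta)^d\,e^{J-1-\lambda_0}\,(1+\|s\|+\rho\sqrt d)^{-d-1}.$$
Since $s\ge0$, Chernoff's bound gives $\bar F(x)\le e^{-J}$, so $1+J\le\log(e/\bar F(x))$. The hypotheses now give constants $C',b'$ such that, almost surely,
$$1/\Psi(X)\le C'\bar F(X)\log^{b'}(e/\bar F(X)).$$
The function $y\log^{b'}(e/y)$ is increasing near $0$. By Markov's inequality, $K(t)\le C'\,E\Psi(X)\,t\log^{b'}(e/t)$ for small $t$. Enlarging the constant covers the remaining $t$. ∎

**Proof of Proposition 2.** For a real random variable $W$ with $\bar F_W(w)=\Pr(W\ge w)$, we have
$$\Pr(\bar F_W(W)\le t)\le t.\tag{6}$$
This is the nested-orthant argument of Step 2 in Appendix B.

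(a) By (6) and independence, $\bar F(X)$ stochastically dominates a product of $d$ independent uniform variables. Hence $K(t)\le t\sum_{i<d}\log^i(1/t)/i!$.

(b) Translate so that $m=0$, and write $|y|=\|\Sigma^{-1/2}y\|$. On the cube $y+[0,(1+|y|)^{-1}]^d$, every point $y'$ satisfies $|y'|^2\le|y|^2+C$. Integrating the Gaussian density over this cube gives
$$\Pr(Y\ge y)\ge a(|y|),\qquad a(r)=c\,e^{-r^2/2}(1+r)^{-d},$$
for some $c>0$. The function $a$ is decreasing, so
$$\bar F(\sqrt w\,y)\ge\Pr\big(W\ge w,\ Y\ge\sqrt{w/W}\,y\big)\ge\bar F_W(w)\,a(|y|).$$
By (6) and independence, for any $r_0>0$,
$$K(t)\le\Pr(|Y|>r_0)+t\,E\big[\mathbb 1(|Y|\le r_0)/a(|Y|)\big].$$
The density of $|Y|$ is proportional to $r^{d-1}e^{-r^2/2}$. The two terms are therefore at most $2^{d/2}e^{-r_0^2/4}$ and $O(t(1+r_0)^{2d})$. Taking $r_0^2=4\log(e/t)$ gives $K(t)=O(t\log^d(e/t))$.

For a finite mixture $P=\sum_i\alpha_iP_i$ with $\alpha_i>0$, we have $\bar F\ge\alpha_i\bar F_i$. Thus $K(t)\le\sum_i\alpha_iK_i(t/\alpha_i)$. For a nondecreasing map $\varphi$, we have $\Pr(\varphi(X)\ge\varphi(x))\ge\bar F(x)$. Thus the Kendall function of $\varphi(X)$ is at most that of $X$. ∎
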